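# Stability of constrained min-max predictive control: a one-operator proof

Claude

*Autonomous unpublished manuscript*

***Abstract*— This note gives a short proof of the stability theorem of Alamo, Muñoz de la Peña, Limon and Camacho for min-max predictive control with a modified objective. The setting is theirs: a linear system with bounded additive disturbances, polyhedral constraints, a quadratic cost, the usual terminal conditions, and an objective that exceeds the worst-case cost by a bounded amount. We write the worst-case cost, constraints included, as the $N$-th iterate of one order-preserving operator. Recursive feasibility and the cost inequality then follow together, because an operator commutes with its own powers. Ultimate boundedness follows when the state weight is positive definite or the state constraint set is bounded. Key words: min-max predictive control, robust stability, recursive feasibility, monotone operators.**

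## I. Introduction

A min-max predictive controller minimizes the largest cost that the disturbances can produce. In [1] (see also [2]), that cost is replaced by an upper bound that is cheaper to evaluate. Theorem 1 of [1] states that the resulting controller stays feasible, satisfies a Lyapunov-type inequality and keeps the state ultimately bounded.

The proof in [1] follows the standard shifting scheme [10]. It matches the disturbance sequences of two consecutive predictions, checks the constraints of the shifted solution, and then subtracts the two costs. A separate matrix computation bounds the terminal terms. Feasibility and cost are also treated separately in recent work on tube controllers [13]. The practical stability of min-max controllers is studied more generally in [7], [8], [9].

When the optimization is over feedback policies, there is a shorter classical route. The optimal cost is then an iterate of Bellman's operator, whose monotonicity carries the terminal condition along the horizon [11], [12] (see [4], [5] for the general framework). This is the closest earlier argument. It does not apply directly to [1], where one correction sequence is chosen before all the disturbances, so that the optimal cost need not satisfy Bellman's recursion.

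We make it apply by putting the correction sequence in the state and leaving the minimization out of the operator. Two of the three assertions then reduce to the single line (6) below. No disturbance sequences are matched, no cost difference is expanded, and there is no separate feasibility argument. Unlike the dynamic programming proofs, ours needs no policies and no family of feasible sets indexed by the horizon.

The theorem is not new, and neither are the tools. The augmented state comes from [6], and a similar one is used for suboptimal control in [3]. Encoding constraints as infinite costs is standard. The comparison of the two objectives and the ultimate set are taken from [1]. Our contribution is the shorter proof obtained by combining these ideas. It invokes no result of the cited works, and it includes the finiteness of the ultimate bound and the entry in finite time, which [1] does not argue.

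Section II fixes the problem and Section III introduces the operator. Section IV states the theorem and Section V concludes. The two main proofs are in the appendix.

## II. Min-max MPC with a modified functional

The system and the input are

$$x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad u_k=Kx_k+v_k,$$

with $w_k\in W=\{w:\|w\|_\infty\le\varepsilon\}$ and $\varepsilon>0$. Put $A_K=A+BK$ and $\|x\|_M^2=x^\top Mx$.

Let $1\le N_c\le N$. An initial state $x_0=x$, a correction sequence $\mathbf v=\{v_0,\dots,v_{N_c-1}\}$ continued by zeros, and a disturbance sequence $\mathbf w\in W^N$ determine predictions $x_j,u_j$. The cost and the max function are

$$V_N(x,\mathbf v,\mathbf w)=\sum_{j=0}^{N-1}\big(\|x_j\|_Q^2+\|u_j\|_R^2\big)+\|x_N\|_P^2,$$

$$V_N^*(x,\mathbf v)=\max_{\mathbf w\in W^N}V_N(x,\mathbf v,\mathbf w),$$

where $Q,R,P\ge0$.

Let $X$, $U$ and $\Omega\subseteq X$ be polyhedra. Denote by $Z$ the set of pairs $(x,\mathbf v)$ such that, for every $\mathbf w\in W^N$,

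$$x_j\in X,\quad u_j\in U\quad(0\le j<N),\qquad x_N\in\Omega .$$

These constraints are affine and need only be imposed at the vertices of $W^N$, so $Z$ is a polyhedron.

The controller uses a modified max function $\tilde V_N^*$. It solves problem $\tilde P_N(x)$,

$$\tilde J_N^*(x)=\min\{\tilde V_N^*(x,\mathbf v):(x,\mathbf v)\in Z\},$$

and applies $\tilde K_{MPC}(x)=Kx+v_0^*$, where $\mathbf v^*$ is any minimizer. As in [1], a minimizer is understood to exist whenever the problem is feasible.

With $Q^*=Q+K^\top RK$, the hypotheses of [1] are:

- **C1**: $A_Kx+Dw\in\Omega$ for all $x\in\Omega$ and $w\in W$.
- **C2**: $Kx\in U$ for all $x\in\Omega$.
- **C3**: $S:=P-A_K^\top PA_K-Q^*>0$.
- **C4**: $V_N^*\le\tilde V_N^*\le V_N^*+\sigma\varepsilon^2$.

The constant in the theorem is determined by

$$\gamma_0=\sup_{x,\ \|\theta\|_\infty\le1}\Big(\|A_Kx+D\theta\|_P^2+\|x\|_{Q^*}^2-\|x\|_P^2\Big),\tag{1}$$

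which does not depend on $\varepsilon$. The strict matrix inequalities that [1] uses to compute its constant $\gamma$ say exactly that $\gamma>\gamma_0$. We will not need that description.

## III. The max function as an operator iterate

Take $z=(x,\mathbf v)$ as the state. It evolves by

$$g(z,w)=(A_Kx+Bv_0+Dw,\ \mathbf v_s),\qquad \mathbf v_s=\{v_1,\dots,v_{N_c-1},0\}.$$

Writing $u=Kx+v_0$, define

$$\ell(z)=\begin{cases}\|x\|_Q^2+\|u\|_R^2&\text{if }x\in X,\ u\in U,\\+\infty&\text{otherwise,}\end{cases}$$

$$f(z)=\begin{cases}\|x\|_P^2&\text{if }x\in\Omega,\ \mathbf v=0,\\+\infty&\text{otherwise.}\end{cases}$$

For a function $h$ with values in $[0,+\infty]$, let

$$(\mathcal Th)(z)=\ell(z)+\sup_{w\in W}h(g(z,w)).\tag{2}$$

It is immediate from (2) that, for any constant $c\ge0$,

$$h\le h'+c\quad\Longrightarrow\quad\mathcal Th\le\mathcal Th'+c.\tag{3}$$

*Lemma 1:* The function $\mathcal V=\mathcal T^Nf$ equals $V_N^*$ on $Z$ and $+\infty$ outside $Z$.

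*Proof:* Applying (2) $N$ times and merging the suprema gives

$$\mathcal V(z_0)=\sup_{\mathbf w\in W^N}\Big[\sum_{j=0}^{N-1}\ell(z_j)+f(z_N)\Big],\qquad z_{j+1}=g(z_j,w_j).$$

The point $z_j$ has state $x_j$ and first correction $v_j$, and $z_N=(x_N,0)$ because $N_c\le N$. Hence the bracket is $V_N(x,\mathbf v,\mathbf w)$ if the prediction under $\mathbf w$ meets all the constraints, and $+\infty$ if it does not. ■

## IV. Min-max predictive control: stability

The three terminal conditions combine into one inequality, proved in Appendix A.

*Property 1:* Under C1, C2 and C3, the constant $\gamma_0$ is finite and

$$\mathcal Tf\le f+\gamma_0\varepsilon^2.\tag{4}$$

The following is Theorem 1 of [1], with its ultimate bound written out.

*Theorem 1:* In the setting of Section II, suppose that C1–C4 hold and let $\gamma>\gamma_0$. Let $\mathbf v^*$ solve $\tilde P_N(x)$, and put $u=\tilde K_{MPC}(x)$ and $x^+=Ax+Bu+Dw$ for any $w\in W$. Then:

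1) The sequence $\mathbf v_s=\{v_1^*,\dots,v_{N_c-1}^*,0\}$ is feasible for $\tilde P_N(x^+)$.

2) The optimal cost satisfies
$$\begin{aligned}\tilde J_N^*(x)-\tilde J_N^*(x^+)&\ge\|x\|_Q^2+\|u\|_R^2-(\gamma_0+\sigma)\varepsilon^2\\&>\|x\|_Q^2-(\gamma+\sigma)\varepsilon^2 .\end{aligned}$$

3) If $Q>0$ or $X$ is bounded, the state is ultimately bounded. More precisely, let $X_N$ be the set of feasible states and define
$$\Phi=\{x\in X_N:\|x\|_Q^2\le(\gamma+\sigma)\varepsilon^2\},\qquad\alpha=\sup_\Phi\tilde J_N^*+(\gamma+\sigma)\varepsilon^2,$$
with $\sup\emptyset=0$. The set $\Omega_\alpha=\{x\in X_N:\tilde J_N^*(x)\le\alpha\}$ is bounded, and every closed-loop trajectory starting in $X_N$ satisfies
$$\tilde J_N^*(x_k)\le\max\{\alpha,\ \tilde J_N^*(x_0)-k(\gamma-\gamma_0)\varepsilon^2\}.\tag{5}$$
In particular, it enters $\Omega_\alpha$ in finite time and stays there.

The proof is in Appendix B. Two conditions in the statement make explicit what [1] leaves implicit. The following scalar examples show that neither can be dropped. Both have $K=0$, $B=D=\varepsilon=1$, $\tilde V_N^*=V_N^*$ and $\sigma=0$, and both satisfy C1–C4.

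*The strict inequality in item 2 needs $\gamma>\gamma_0$.* Take $A=1/2$, $Q=R=1$, $P=4$, $N=N_c=1$, $X=\Omega=[-2,2]$ and $U=[0,1]$. Then (1) gives $\gamma_0=6$. For $x\in[0,2]$ the optimal correction is zero and $\tilde J_N^*(x)=x^2+(x+2)^2$. The step from $x=0$ to $x^+=1$ therefore has $\tilde J_N^*(x)-\tilde J_N^*(x^+)=-6$. So at $\gamma=\gamma_0$ only the non-strict inequality holds in general, and item 2 provides it.

*Item 3 needs a condition on $Q$ or $X$.* Take $A=Q=R=0$, $P=1$, $N=N_c=2$, $X=U=\mathbb R$ and $\Omega=[-1,1]$. Neither the cost nor the constraints depend on $v_0$. Thus $v_0^*=2x$ is optimal, and it gives the unstable loop $x^+=2x+w$.

## V. Conclusions

Once the correction sequence is part of the state, the constrained worst-case cost is $\mathcal T^Nf$ and the terminal conditions give $\mathcal Tf\le f+\gamma_0\varepsilon^2$. The same inequality then passes from $f$ to $\mathcal T^Nf$. Its finiteness is recursive feasibility, and its value is the cost estimate. The modified functional enters only afterwards, through C4.

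## Appendix

### A. Proof of Property 1

The expression in (1) is $-\|x\|_S^2$ plus an affine function of $x$ whose coefficients are bounded for $\|\theta\|_\infty\le1$. Since $S>0$, it is bounded above, so $0\le\gamma_0<\infty$.

Inequality (4) is trivial where $f=+\infty$. Otherwise $z=(x,0)$ with $x\in\Omega\subseteq X$, and C1 and C2 give

$$(\mathcal Tf)(z)=\|x\|_{Q^*}^2+\max_{w\in W}\|A_Kx+Dw\|_P^2\le\|x\|_P^2+\gamma_0\varepsilon^2 .$$

The last step is (1) at the point $(x/\varepsilon,w/\varepsilon)$. ■

### B. Proof of Theorem 1

*Items 1 and 2.* By (4) and $N$ applications of (3),

$$\boxed{\ \mathcal T\mathcal V=\mathcal T^N(\mathcal Tf)\le\mathcal T^Nf+\gamma_0\varepsilon^2=\mathcal V+\gamma_0\varepsilon^2.\ }\tag{6}$$

At $z=(x,\mathbf v^*)\in Z$, where $g(z,w)=(x^+,\mathbf v_s)$, this gives

$$\ell(z)+\mathcal V(x^+,\mathbf v_s)\le V_N^*(x,\mathbf v^*)+\gamma_0\varepsilon^2 .$$

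The right side is finite, so $(x^+,\mathbf v_s)\in Z$ by Lemma 1. This is item 1. Using C4 on each side,

$$\tilde J_N^*(x^+)\le\mathcal V(x^+,\mathbf v_s)+\sigma\varepsilon^2\le\tilde J_N^*(x)-\ell(z)+(\gamma_0+\sigma)\varepsilon^2 .$$

This is item 2, since $\ell(z)=\|x\|_Q^2+\|u\|_R^2$ and $\gamma>\gamma_0$.

*Item 3.* By item 1, the trajectory stays in $X_N$. By item 2,

$$\tilde J_N^*(x^+)\le\begin{cases}\alpha&\text{if }x\in\Phi,\\ \tilde J_N^*(x)-(\gamma-\gamma_0)\varepsilon^2&\text{if }x\notin\Phi,\end{cases}$$

and (5) follows by induction.

Next we check that $\alpha$ is finite. The set $\Phi$ is bounded, and $X_N$ is a polyhedron because it is a projection of $Z$. So $\Phi$ lies in the convex hull of finitely many points $x^i\in X_N$, namely the vertices of the intersection of $X_N$ with a large box. Choose $z^i=(x^i,\mathbf v^i)\in Z$. Every $x\in\Phi$ is then the state component of a point of the compact set $\operatorname{conv}\{z^i\}\subseteq Z$, on which $V_N^*$ is bounded. By C4, $\alpha<\infty$.

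Finally, C4 gives $\tilde J_N^*(x)\ge\|x\|_Q^2$. Hence $\Omega_\alpha\subseteq\{x\in X:\|x\|_Q^2\le\alpha\}$, which is bounded. ■
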